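# Worst-Case Size of a Committed Minority in Networks with Coevolving Actions and Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stubborn individuals may be needed to reverse a consensus in the coevolutionary model of actions and opinions. We consider $n$ individuals on two weighted, directed, strongly connected layers, with action weights $0<\lambda_i<1$. For networks without self-loops, we determine the exact worst case for joint, action, and opinion control. If both actions and opinions are controlled, half of the population always suffices: the population splits into two groups, each able to convert the other, and the split can be computed in $O(n^3)$ arithmetic operations. If only actions are controlled, the worst case is $\lfloor 2n/3\rfloor$ when the numbers $1/\lambda_i$ differ by at most one, and $\lfloor 3n/4\rfloor$ when they may differ by more. If only opinions are controlled, and opinions outweigh observed actions in every decision, the worst case is a step function of the critical fraction of the complete graph. For joint control, we also find the exact worst case with self-loops of weight at most $\sigma<1/2$.

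## I. Introduction

What people do and what they say they support influence each other, but need not agree. The coevolutionary model of [2], [3] describes this feedback by giving each individual a binary action and a continuous opinion, which spread on two different layers of a network. Raineri, Ye, and Zino [1] studied how to move such a population from one consensus to the opposite one by fixing the actions, the opinions, or both, of a *committed minority*. They showed that finding the smallest successful set is NP-complete, and proposed a randomized search based on [5].

Little is known about the size of this set. It has been computed for complete graphs and stars [1], [4], and estimated numerically on a contact network [1]. Later work reviews these results [6] and replaces stubborn individuals by a broadcast [7]. To the best of our knowledge, no bound for general networks has been given. In particular, it has not been established that a minority is enough.

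For majority dynamics without opinions, the corresponding question is classical. In a directed graph with positive in-degrees, $2n/3$ seeds suffice under the strict majority rule [8], [9]. If there are no cycles of length two, $\lfloor n/2\rfloor$ suffice [10]. Weighted graphs are treated in [11]. The standard argument orders the nodes and compares the influence that each receives from its predecessors and from its successors.

Two features of the coevolutionary model obstruct this argument. First, an individual's action affects their opinion, which affects the opinions of others and eventually comes back. This echo supports the status quo even without self-loops, and it can hold an individual in place after everybody else has switched. Second, an individual who has switched may still relay unfavorable opinions, whereas one whose opinion is controlled does not. The effective interaction therefore depends on the control set.

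In this paper, we determine the worst case despite these effects. Throughout, both layers are strongly connected and $0<\lambda_i<1$. We make four contributions, the first three for networks without self-loops.

First, we prove that the population can always be partitioned into two successful sets for joint control. The same algorithm attains the exact worst-case bound when the opinions of $m$ given individuals cannot be controlled. Second, for action control, we find a sharp transition in the heterogeneity of the $\lambda_i$, at which the worst-case fraction jumps from $2/3$ to $3/4$. Third, for opinion control of individuals whose decisions are dominated by opinions, we show that the complete-graph threshold of [1] determines the worst case over all networks. Fourth, we solve the problem for joint control with self-loops of weight below $1/2$. Table I collects the results.

**Table I.** Exact worst-case size of a minimal control set. Only the last row allows self-loops. The quantities $\theta_i$ and $\kappa$ are defined in Eqs. (4) and (8).

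| Scenario | Worst case |
|---|---|
| Joint control | $\lfloor n/2\rfloor$ |
| Joint control, $m$ opinions not controllable | $\lfloor\min\{(n+m)/2,\ 3n/4\}\rfloor$ |
| Action control, the $1/\lambda_i$ in an interval of length $\le 1$ | $\lfloor 2n/3\rfloor$ |
| Action control, the $1/\lambda_i$ in an interval of length $>1$ | $\lfloor 3n/4\rfloor$ |
| Opinion control, all $\theta_i>1/2$, $\kappa\notin\mathbb Z$ | $n-\lceil n/\lceil\kappa\rceil\rceil$ |
| Opinion control, all $\theta_i>1/2$, $\kappa\in\mathbb Z$ | $n-\lceil (n-1)/\kappa\rceil$ |
| Joint control, self-loops at most $\sigma<1/2$ | $n-\lceil n/k\rceil$, with $k=1+\lceil 1/(1-2\sigma)\rceil$ |

Section II states the problem, and Section III develops our tools. Sections IV and V treat the three types of control, and Section VI adds self-loops. Section VII lists open questions. The longer proofs are in the Appendix.

## II. Model and Problem Statement

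*Notation.* Inequalities between vectors are entrywise. The all-one vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of a set $S$. For a matrix $B$, we write $B_i(S)=\sum_{j\in S}B_{ij}$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

### A. Controlled coevolutionary model

Let $V=\{1,\dots,n\}$, with $n\ge2$. Individual $i$ has an action $x_i\in\{-1,+1\}$, an opinion $y_i\in[-1,1]$, and parameters $\lambda_i$ and $\beta_i$. We set $q_i=1-\lambda_i$. Actions are observed through a matrix $A=(a_{ij})$, and opinions are shared through a matrix $W=(w_{ij})$. Define

$$
\delta_i(x,y)=2\beta_iq_i(Wy)_i+(1-\beta_i)(Ax)_i. \tag{1}
$$

An individual $i$ who revises at time $t$ sets $x_i(t+1)$ equal to the sign of $\delta_i(x(t),y(t))$, keeping the current action if this quantity is zero. The opinion becomes

$$
y_i(t+1)=q_i(Wy(t))_i+\lambda_ix_i(t+1). \tag{2}
$$

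This is the best-response dynamics of [1, Proposition 2].

**Assumption 1** (Standing assumptions). *The matrices $A$ and $W$ are stochastic and irreducible. For all $i$, $\lambda_i\in(0,1)$ and $\beta_i\in(0,1]$. Every individual revises at least once in each time window of some fixed length.*

**Assumption 2** (No self-loops). *For all $i$, $a_{ii}=w_{ii}=0$.*

Given $C^X,C^Y\subseteq V$, the actions in $C^X$ and the opinions in $C^Y$ are held at $+1$. All other variables start at $-1$ and follow the rule above. For $i\in C^X\setminus C^Y$, it is the imposed action that enters Eq. (2), as in the equilibrium equations [1, Eq. (9)]. We write $\phi(C^X,C^Y)=1$ if $x(t)=\mathbf 1$ for all sufficiently large $t$. By Lemma 1 below, this does not depend on the revision sequence.

### B. Problem statement

Let $V^X$ and $V^Y$ be the sets of individuals whose actions and opinions, respectively, may be controlled. We call $C\subseteq V$ a *control set* if $\phi(C\cap V^X,C\cap V^Y)=1$. The minimum size of a control set is denoted by $c^*$; it is the optimal value of [1, Problem 2]. The three main scenarios are

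- *joint control*: $V^X=V^Y=V$;
- *action control*: $V^X=V$ and $V^Y=\emptyset$;
- *opinion control*: $V^X=\emptyset$ and $V^Y=V$.

**Problem 1** (Worst-case control set). *In each scenario, find the largest value of $c^*$ over all networks with $n$ individuals.*

## III. Main Properties of Control Sets

We use the standard random-walk representation of opinion dynamics with stubborn agents; see, e.g., [13]. A walk at node $l$ stops there with probability $\lambda_l$, and otherwise moves according to row $l$ of $W$. Let $\xi$ be the node where it stops, and let $\mathbb P_j$ be the law of the walk started at $j$. For $S,P\subseteq V$, define

$$
p_j(S,P)=\mathbb P_j[\xi\in S\text{ and the walk never visits }P],
$$

where the starting node counts as visited. The vector $p=p(S,P)$ is the unique solution of

$$
p_j=0\quad(j\in P),\qquad p_j=\lambda_j\mathbf 1_S(j)+q_j(Wp)_j\quad(j\notin P). \tag{3}
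$$

Hence, if the actions are frozen at $\hat x=\mathbf 1-2\cdot\mathbf 1_S$ and the opinions in $P$ are controlled, the stationary opinions are $\hat y=\mathbf 1-2p(S,P)$.

The relative weight of opinions in Eq. (1) is

$$
\theta_i=\frac{2\beta_iq_i}{2\beta_iq_i+1-\beta_i}\in(0,1]. \tag{4}
$$

We define the *resistance* of $i$ as

$$
r_i(S,P)=\theta_i\,(Wp(S,P))_i+(1-\theta_i)A_i(S). \tag{5}
$$

It is nondecreasing in $S$ and nonincreasing in $P$. Moreover, $\delta_i(\hat x,\hat y)$ is a positive multiple of $1-2r_i(S,P)$.

A nonempty set $S$ is *blocking for $P$* if $r_i(S,P)\ge1/2$ for all $i\in S$. It is *strictly blocking* if all these inequalities are strict. Blocking sets play the role of the cohesive sets of [12]. The next lemma, proved in Appendix A, restates the equilibrium analysis of [1] in these terms.

**Lemma 1.** *Under Assumption 1, $\phi(C^X,C^Y)=1$ if and only if no subset of $V\setminus C^X$ is blocking for $C^Y$.*

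To obtain upper bounds, we construct several disjoint classes whose complements are control sets, and then leave the largest class uncontrolled. Algorithm 1 does this greedily when $V^X=V$. We write $U_{-c}$ for the union of the classes other than $U_c$.

> **Algorithm 1: Greedy construction of control sets**
>
> **Data:** the network, the set $N=V\setminus V^Y$, and an integer $k\ge2$.
>
> **Result:** the sets $V\setminus U_1,\dots,V\setminus U_k$.
>
> 1. Set $U_1=\dots=U_k=\emptyset$ and $L=V$.
> 2. While there are $i\in L$ and $c$ such that $r_i(U_c+i,\ U_{-c}\setminus N)<1/2$, choose any such pair and move $i$ from $L$ to $U_c$.

**Lemma 2.** *Under Assumption 1 and with $V^X=V$, every set $V\setminus U_c$ is a control set at every stage of Algorithm 1.*

*Proof.* Let $S\subseteq U_c$ be nonempty, and let $i$ be its most recently inserted element. By the test passed by $i$ and the monotonicity of resistance, $r_i(S,(V\setminus U_c)\setminus N)<1/2$. Lemma 1 applies. ∎

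The difficulty is to control the set $L$ of individuals left over. Our second tool is a partition lemma for nonnegative matrices. Its proof, in Appendix B, adapts known techniques: the exchange argument of Lovász [14], and the eigenvector weighting used for paving nonnegative matrices [15] and for majority colorings of directed graphs [16].

**Lemma 3.** *Let $B$ be a nonnegative matrix indexed by a finite set $L$. Let $t_i^c$, for $i\in L$ and $1\le c\le k$, be real numbers such that*

$$
\sum_{c=1}^k(t_i^c-B_{ii})>\sum_{j\ne i}B_{ij}\qquad\text{for all }i\in L.
$$

*Then $L$ has a partition into possibly empty classes $L_1,\dots,L_k$ with the following property. For each $c$, no nonzero vector $z\ge0$ supported on $L_c$ satisfies $(Bz)_i\ge t_i^cz_i$ for all $i\in L_c$.*

**Remark 1.** Most of our extremal networks are built from disconnected blocks. Equations (3)–(5) do not require irreducibility, and resistances are continuous in the weights. Thus strictly blocking sets remain so when both layers are mixed with a sufficiently small multiple of the complete graph without self-loops. Any lower bound on $c^*$ proved with strictly blocking sets therefore also holds for an irreducible network. To adjust $n$, we may add an *idle* individual, who places all weight on some other individual and receives none.

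## IV. Joint and Action Control

Our first theorem, proved in Appendix C, covers joint control ($m=0$), action control ($m=n$), and all intermediate constraints.

**Theorem 1.** *Under Assumptions 1 and 2, let $V^X=V$ and $m=|V\setminus V^Y|$. Algorithm 1 with $k=2$ can be run in $O(n^3)$ arithmetic operations, and it returns a control set of size at most*

$$
\left\lfloor\min\left\{\frac{n+m}{2},\ \frac{3n}{4}\right\}\right\rfloor. \tag{6}
$$

*If $m=0$, the two returned control sets partition $V$. For every $n\ge2$ and $0\le m\le n$, there is an instance in which $c^*$ equals Eq. (6).*

Under joint control, therefore, the population consists of two groups, either of which converts the other when made stubborn. This requires no symmetry, no homogeneity, and no relation between the layers.

The proof bounds the number of leftover individuals. Apart from small exceptional cases, each of them needs a separate individual in $N\setminus L$ to carry their echo. When every opinion is controllable there are no such carriers, and nobody is left over.

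**Remark 2.** The condition $\lambda_i<1$ cannot be dropped. With $\lambda_i=1$ and $\beta_i<1$, the dynamics is the strict majority rule, and a triangle with equal weights requires two controlled individuals.

### A. Leaders and followers

The following example shows how the fraction $3/4$ arises. A leader $\ell$ and a follower $f$ share opinions only with each other, so that $w_{\ell f}=w_{f\ell}=1$. Let $\beta_\ell=1$. If neither opinion belongs to the controlled set $P$, Eq. (3) gives

$$
r_\ell(\{\ell\},P)=\frac{q_f\lambda_\ell}{\lambda_f+q_f\lambda_\ell},
\qquad\text{which exceeds }\frac12\text{ if and only if }\ \frac1{\lambda_f}-\frac1{\lambda_\ell}>1. \tag{7}
$$

In this case the leader never switches spontaneously, even after the follower has done so. For instance, $\lambda_\ell=1/2$ and $\lambda_f=1/4$ give resistance $3/5$.

A *quartet* consists of two such pairs $(\ell,f)$ and $(\ell',f')$, both satisfying the inequality in Eq. (7). We set $a_{ff'}=a_{f'f}=a_{\ell f}=a_{\ell'f'}=1$ and $\beta_f=\beta_{f'}=1/3$.

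If the followers' opinions are not controllable, each leader outside the control set is a strictly blocking singleton. Moreover, $\theta_f,\theta_{f'}<1/2$, so $\{f,f'\}$ is strictly blocking. Hence three of the four individuals must be controlled.

### B. The effect of heterogeneity

The threshold in Eq. (7) comes from a network of two individuals. The next result, proved in Appendix D, shows that it governs the worst case over all networks.

**Theorem 2.** *Fix $0<\underline\lambda\le\overline\lambda<1$. Consider action control on networks satisfying Assumptions 1 and 2, with $\lambda_i\in[\underline\lambda,\overline\lambda]$ and arbitrary $\beta_i\in(0,1]$. The largest value of $c^*$ is*

$$
\begin{cases}
\lfloor 2n/3\rfloor&\text{if }1/\underline\lambda-1/\overline\lambda\le1,\\[2pt]
\lfloor 3n/4\rfloor&\text{if }1/\underline\lambda-1/\overline\lambda>1.
\end{cases}
$$

*For every fixed homogeneous choice $\lambda_i=\lambda$, $\beta_i=\beta$, the largest value is $\lfloor 2n/3\rfloor$.*

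On the complete graph, the critical fraction for action control is $1/2$ for all homogeneous parameters [1, Proposition 5]. By Theorem 2, the homogeneous worst case is also independent of the parameters, but it is a clear majority.

## V. Opinion Control

If $\theta_i\le1/2$ for all $i$, then $V$ is blocking for every $P$, and opinion control is impossible. We consider the opposite regime, in which $\theta_i>1/2$, that is, $2\beta_i(1-\lambda_i)>1-\beta_i$, for all $i$. For homogeneous parameters, these two regimes cover all cases. Define

$$
\kappa=1+\max_{i\in V}\frac{\lambda_i}{2\theta_i-1}. \tag{8}
$$

The following result is proved in Appendix E.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $\theta_i>1/2$ for all $i$. For opinion control,*

$$
c^*\le
\begin{cases}
n-\big\lceil n/\lceil\kappa\rceil\big\rceil&\text{if }\kappa\notin\mathbb Z,\\[2pt]
n-\big\lceil (n-1)/\kappa\big\rceil&\text{if }\kappa\in\mathbb Z.
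\end{cases}
$$

*For every $n\ge2$ and every homogeneous choice of parameters in this regime, some network attains the bound.*

After rearrangement, the complete-graph condition [1, Eq. (10)] reads $|C|/(n-1)>1-1/\kappa$. Theorem 3 thus gives a simple rule for large $n$: round the critical fraction of the complete graph up to the nearest member of the sequence $\frac12,\frac23,\frac34,\dots$ to obtain the worst case over all networks. In particular, if $\lambda_i<2\theta_i-1$ for all $i$, it is enough to control $\lfloor n/2\rfloor$ opinions and no actions.

## VI. Networks with Self-Loops

The model in [1] permits self-loops, which represent inertia. If $a_{ii}>1/2$ and $\beta_i$ is small for all $i$, every singleton is blocking and $c^*=n$. Below this level, the worst case for joint control is again a step function.

**Theorem 4.** *Let $0\le\sigma<1/2$ and $k=1+\lceil1/(1-2\sigma)\rceil$. Consider joint control on networks satisfying Assumption 1, with $a_{ii},w_{ii}\le\sigma$ for all $i$. Over all such networks and parameters, the largest value of $c^*$ is $n-\lceil n/k\rceil$.*

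The worst-case fraction is therefore $1/2$ for $\sigma=0$, $2/3$ for $0<\sigma\le1/4$, $3/4$ for $1/4<\sigma\le1/3$, and so on.

The proof, in Appendix F, combines our two tools. We first run Algorithm 1. The inequalities that make it stop are the ones needed to handle individuals who have switched but still relay unfavorable opinions. They allow Lemma 3 to distribute the remaining individuals among the classes.

## VII. Conclusion

We determined how large a minimal control set can be in the coevolutionary model with strongly connected layers and $0<\lambda_i<1$. Without self-loops, joint control never needs more than half of the population. Control of actions alone may need two thirds or three quarters, depending on heterogeneity. Where opinions dominate decisions, the worst case of opinion control follows from the complete-graph threshold.

Several questions remain. The proofs of Theorems 3 and 4 minimize a cut function and do not give polynomial-time algorithms. We have not determined the worst case of action control with self-loops. Finally, the networks attaining $3/4$ use different values of both $\lambda_i$ and $\beta_i$, and the worst case with a common $\beta$ and unrestricted $\lambda_i$ is open.

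## Appendix

Let $M_{ji}=\mathbb P_j[\xi=i]$ and $J=WM$. Under Assumption 1, the walk follows any prescribed finite path of $W$, and stops at its end, with positive probability. Hence $M$ and $J$ are stochastic matrices with positive entries. By Eqs. (3) and (5),

$$
M_{ji}=\lambda_j\mathbf 1_{\{i\}}(j)+q_jJ_{ji},\qquad r_i(S,\emptyset)=\theta_iJ_i(S)+(1-\theta_i)A_i(S). \tag{9}
$$

### A. Proof of Lemma 1

Let $F$ be the map that updates all uncontrolled variables of a state $z=(x,y)$ at once. It is order preserving, and $z(0)\le F(z(0))$. If $z(t)\le F(z(t))$, then

$$
z(t)\le z(t+1)\le F(z(t))\le F(z(t+1)).
$$

The trajectory is therefore nondecreasing and has a limit $(x^*,y^*)$, as in [1, Theorem 1]. Actions converge in finite time.

Let $S=\{i:x_i^*=-1\}\subseteq V\setminus C^X$. Since everybody revises infinitely often, $y^*=\mathbf 1-2p(S,C^Y)$ and $\delta_i(x^*,y^*)\le0$ for $i\in S$. Thus $S$ is either empty or blocking for $C^Y$.

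Conversely, let $S\subseteq V\setminus C^X$ be blocking for $C^Y$, and let $\hat z=(\mathbf 1-2\cdot\mathbf 1_S,\ \mathbf 1-2p(S,C^Y))$. Then $F(\hat z)\le\hat z$ and $z(0)\le\hat z$. By induction, $z(t)\le\hat z$ for all $t$, so no individual in $S$ switches. ∎

### B. Proof of Lemma 3

Slightly increasing the off-diagonal entries of $B$ preserves the hypothesis and strengthens the conclusion. We may therefore assume that they are positive. Let $\pi>0$ be the stationary distribution of the continuous-time Markov chain with these rates. For $i\ne j$, put $s_{ij}=(\pi_iB_{ij}+\pi_jB_{ji})/2$. Stationarity gives

$$
\sum_{j\ne i}s_{ij}=\pi_i\sum_{j\ne i}B_{ij}.
$$

Choose a partition that minimizes

$$
\sum_{c=1}^k\Big(\sum_{\{i,j\}\subseteq L_c,\ i\ne j}s_{ij}-\sum_{i\in L_c}\pi_it_i^c\Big).
$$

For fixed $i$, consider the $k$ numbers $\sum_{j\in L_c-i}s_{ij}-\pi_i(t_i^c-B_{ii})$. Their sum is negative by hypothesis. Since moving $i$ cannot decrease the objective, the smallest of them corresponds to the class of $i$. Hence

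$$
\pi_iB_{ii}+\sum_{j\in L_c-i}s_{ij}<\pi_it_i^c\qquad\text{for }i\in L_c.
$$

Let $z\ge0$ be nonzero and supported on $L_c$. Using $2z_iz_j\le z_i^2+z_j^2$, we obtain

$$
\sum_i\pi_iz_i(Bz)_i\le\sum_{i\in L_c}z_i^2\Big(\pi_iB_{ii}+\sum_{j\in L_c-i}s_{ij}\Big)<\sum_{i\in L_c}\pi_it_i^cz_i^2 .
$$

Thus $(Bz)_i\ge t_i^cz_i$ cannot hold throughout $L_c$. ∎

### C. Proof of Theorem 1

Consider the sets $U_1,U_2,L$ at termination, and put $P=(U_1\cup U_2)\setminus N$. Then $V$ is the disjoint union of $L$, $P$, and $N\setminus L$. By Lemma 2, the smaller output is a control set of size at most $\lfloor(n+|L|)/2\rfloor$. To prove Eq. (6), it is therefore enough to show that

$$
|L|\le\min\{m,n/2\}. \tag{10}
$$

We prove this except in one case with $n=3$, which we check directly.

*Step 1: the stopping condition.* For $i\in L$, define the vector

$$
f^i=p(U_1+i,\ U_2\setminus N)+p(U_2+i,\ U_1\setminus N)-\mathbf 1.
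$$

Both tests fail for $i$. Adding them and using $a_{ii}=0$ gives

$$
1\le\theta_i\big((Wf^i)_i+1\big)+(1-\theta_i)A_i(U_1\cup U_2).
$$

Consequently,

$$
(Wf^i)_i\ge0. \tag{11}
$$

Since $w_{ii}=0$, there is a node $j\ne i$ with $f^i_j\ge0$. We call any such node a *witness* for $i$.

*Step 2: comparison of two leftover individuals.* Consider the two events whose probabilities appear in $f^i$. Both occur only if $\xi=i$ and the walk avoids $P$. Neither occurs if $\xi\in L-i$. Hence, for every $j$,

$$
f^i_j\le\mathbb P_j[\xi=i,\ P\text{ is avoided}]-\mathbb P_j[\xi\in L-i]. \tag{12}
$$

For distinct $i,i'\in L$, it follows that

$$
f^i_j+f^{i'}_j\le-\mathbb P_j[\xi\in\{i,i'\},\ P\text{ is visited}]-2\,\mathbb P_j[\xi\in L\setminus\{i,i'\}]\le0. \tag{13}
$$

If $P\ne\emptyset$ or $|L|\ge3$, the last inequality is strict for every $j$.

*Step 3: the case $|L|\ge2$.* We claim that every witness lies in $N\setminus L$. Fix $i\in L$. If $j\in P$, Eq. (12) gives $f^i_j<0$. If $j\in L-i$, Eqs. (3), (13), and (11) give

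$$
f^i_j=q_j(Wf^i)_j-\lambda_j\le-q_j(Wf^j)_j-\lambda_j<0.
$$

This proves the claim. In particular, $m\ge1$ and $n\ge3$.

If $P\ne\emptyset$ or $|L|\ge3$, the strict form of Eq. (13) shows that no two members of $L$ share a witness. Thus $|L|\le|N\setminus L|$, which implies Eq. (10).

Otherwise, $|L|=2$ and $|N\setminus L|=n-2$. For $n\ge4$, Eq. (10) follows again. For $n=3$, the smaller output has size $2$, which equals Eq. (6) because $m\ge1$.

*Step 4: the case $L=\{i\}$.* Equation (10) holds unless $m=0$. Suppose that $m=0$, and let $j$ be a witness for $i$, say $j\in U_1$. Then $p_j(U_2+i,U_1)=0$, so $p_j(U_1+i,U_2)=1$. Since $M$ is positive, this forces $U_2=\emptyset$ and $U_1=V-i$. But $r_i(\{i\},V-i)=0$ by Assumption 2, so $i$ could be moved to $U_2$, a contradiction.

This proves Eq. (6). It also shows that $L=\emptyset$ when $m=0$, so the two outputs then partition $V$.

*Complexity.* For each class $c$, maintain the inverse $G$ of the principal submatrix of $I-\operatorname{diag}(q)W$ indexed by the complement of $P_c=U_{-c}\setminus N$. Each iteration deletes at most one index $j$. The new inverse is the restriction of $G-G_{\cdot j}G_{j\cdot}/G_{jj}$, which costs $O(n^2)$ operations. The vector $p(U_c,P_c)$ also costs $O(n^2)$. Adding $i$ to $U_c$ changes this vector by $\lambda_iG_{\cdot i}$, so each test then costs $O(n)$. There are at most $n$ iterations, for a total of $O(n^3)$.

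*Sharpness.* We use Remark 1 with three kinds of blocks.

- A *pair* consists of two individuals who place all weight on each other in both layers. If neither is controlled, both have resistance $1$. A pair thus requires one controlled individual.
- A *quartet*, with both followers in $N$, requires three, as shown in Section IV-A.
- A *trio* is obtained from a quartet by deleting $\ell'$ and setting $w_{f'f}=1$. If $f\in N$, it requires two: the leader and one of $f,f'$.

Let $\rho=\min\{m,\lfloor n/2\rfloor\}$, so that Eq. (6) equals $\lfloor(n+\rho)/2\rfloor$. Take $\lfloor\rho/2\rfloor$ quartets. If $\rho$ and $n$ are both odd, at least three individuals remain, and we add one trio. Arrange the rest in pairs, with at most one idle individual.

These blocks require $\lfloor(n+\rho)/2\rfloor$ controlled individuals in total. They prescribe at most $\rho\le m$ members of $N$, and the other members may be chosen arbitrarily. ∎

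### D. Proof of Theorem 2

Suppose first that $1/\underline\lambda-1/\overline\lambda>1$. Theorem 1 gives the upper bound. By Eq. (7), its sharpness construction applies with $\lambda_\ell=\overline\lambda$ and $\lambda_f=\underline\lambda$.

From now on, suppose that $1/\underline\lambda-1/\overline\lambda\le1$. Then

$$
q_j\lambda_i\le\lambda_j\qquad\text{for all }i,j. \tag{14}
$$

We first establish two consequences of this inequality.

**Lemma 4.** *Under Assumptions 1 and 2 and Eq. (14), the following hold.*

*(i) Every set $S$ with $|S|\ge2$ contains distinct $i,j$ such that $J_{ii}<J_{ij}+J_i(V\setminus S)$.*

*(ii) If $J_{dd}\ge1/2$ for some $d$, then $J_{id}>1/2$ for all $i\ne d$.*

*Proof.* For a nonempty set $S$, put $e_i=J_{ii}-J_i(V\setminus S)$, and let $d$ maximize $e_i$ over $S$. Define

$$
g_j=M_{jd}-M_j(V\setminus S),\qquad \mu=\max_{j\ne d}g_j.
$$

Since $w_{dd}=0$, we have $e_d=(Wg)_d\le\mu$. By Eq. (9), $g_d=\lambda_d+q_de_d$.

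If $e_d\ge0$, all entries of $g$ are at most $\lambda_d+\mu$. In that case Eqs. (9) and (14) give

$$
g_j=q_j(Wg)_j-\lambda_j\le q_j\mu\qquad\text{for }j\notin S. \tag{15}
$$

(i) If $e_d\le0$, take $i=d$ and any $j\in S-d$. If $e_d>0$, then $\mu>0$. By Eq. (15), the maximum $\mu$ is attained at some $i\in S-d$. Thus

$$
e_i\le e_d\le\mu\le M_{id}=q_iJ_{id}<J_{id},
$$

and we take $j=d$.

(ii) Take $S=\{d\}$, so that $e_d=2J_{dd}-1\ge0$. Equation (15) forces $\mu=0$. Hence $e_d=0$ and $g_d=\lambda_d$. Since $(Wg)_d=0$, every $j$ with $w_{dj}>0$ has $g_j=0$. For such a node,

$$
\lambda_j=q_j(Wg)_j\le q_jw_{jd}\lambda_d\le w_{jd}\lambda_j,
$$

so $w_{jd}=1$. These nodes together with $d$ form a closed set, which is $V$ by irreducibility. Therefore $J_{id}=M_{dd}=\lambda_d+q_d/2>1/2$ for every $i\ne d$. ∎

*Upper bound.* We run Algorithm 1 with $N=V$, choosing the order of insertion.

Suppose that $J_{dd}\ge1/2$ for some $d$. Use two classes and never insert $d$. For $i\ne d$, the two tested resistances sum to at most

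$$
\theta_i(1+J_{ii}-J_{id})+1-\theta_i<1,
$$

by Lemma 4(ii). So every $i\ne d$ can be inserted, and Lemma 2 gives $c^*\le1+\lfloor(n-1)/2\rfloor\le\lfloor2n/3\rfloor$.

Suppose instead that $J_{ii}<1/2$ for all $i$. Set $S_n=V$. For $s=n,\dots,2$, apply Lemma 4(i) to $S_s$ to obtain a pair $(i_s,j_s)$, and set $S_{s-1}=S_s-i_s$. Let $S_1=\{i_1\}$.

We insert $i_1,i_2,\dots,i_n$, in this order, into three classes. The first insertion succeeds because $r_{i_1}(\{i_1\},\emptyset)\le J_{i_1i_1}<1/2$. When $i=i_s$ is considered, the classes partition $S_{s-1}$, and two of them do not contain $j=j_s$. The resistances tested for these two classes sum to at most

$$
\theta_i\big(2J_{ii}+J_i(S_s\setminus\{i,j\})\big)+1-\theta_i
=1+\theta_i\big(J_{ii}-J_{ij}-J_i(V\setminus S_s)\big)<1.
$$

Hence one of the tests succeeds. The three classes eventually cover $V$, and Lemma 2 gives $c^*\le\lfloor2n/3\rfloor$.

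*Sharpness.* Consider a triangle with weights $1/2$ in both layers and any homogeneous parameters. By symmetry, each member $i$ of a two-element set $S$ has

$$
r_i(S,\emptyset)=\frac12+\frac{\theta_iJ_{ii}}2>\frac12.
$$

A triangle therefore requires two controlled individuals. Take $\lfloor n/3\rfloor$ triangles, add a pair or an idle individual if needed, and apply Remark 1. ∎

### E. Proof of Theorem 3

*Upper bound.* Put $\tau_i=1-1/(2\theta_i)>0$, so that

$$
q_i+\frac{\lambda_i}{\tau_i}=1+\frac{\lambda_i}{2\theta_i-1}\le\kappa.
$$

Suppose that $V\setminus U$ is not a control set. By Lemma 1, some $S$ is blocking for $V\setminus U$. Let $p=p(S,V\setminus U)$, which is supported on $U$. Since $A_i(S)\le1$, Eq. (5) gives $(Wp)_i\ge\tau_i$ for $i\in S$. In particular, $p\ne0$. By Eq. (3),

$$
p_i=\lambda_i\mathbf 1_S(i)+q_i(Wp)_i\le\kappa\,(Wp)_i\qquad\text{for all }i\in U. \tag{16}
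$$

If $\kappa$ is not an integer, apply Lemma 3 with $L=V$, $B=W$, $k=\lceil\kappa\rceil$, and $t_i^c=1/\kappa$. No class supports a nonzero nonnegative solution of Eq. (16). Thus the complement of each class is a control set, and the largest class gives the bound.

If $\kappa$ is an integer, let $L=\{1,\dots,n-1\}$. For $i\in L$, let $h_i$ be the expected time for the Markov chain $W$ to reach node $n$ from $i$. Then $\sum_{j\in L}w_{ij}h_j=h_i-1$, so the matrix $B_{ij}=w_{ij}h_j/h_i$ on $L$ has row sums below $1$.

Apply Lemma 3 with $k=\kappa$ and $t_i^c=1/\kappa$. A solution $p$ of Eq. (16) on a class would give the forbidden vector $z_i=p_i/h_i$. Hence the complement in $V$ of each class is a control set, and some class has at least $\lceil(n-1)/\kappa\rceil$ elements.

*Sharpness.* Consider a clique $S$ of $s\ge2$ homogeneous individuals, with weights $1/(s-1)$ in both layers. Suppose that $l\ge1$ of them are uncontrolled, and put $\alpha=(l-1)/(s-1)$. By Eq. (3), $p=\lambda/(1-q\alpha)$ at each uncontrolled node. Every member of $S$ thus has resistance at least

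$$
\theta\,\frac{\alpha\lambda}{1-q\alpha}+1-\theta.
$$

This is at least $1/2$ if $\alpha\kappa\ge1$, and greater than $1/2$ if $\alpha\kappa>1$.

If $\kappa$ is an integer, take $s=n$. A control set must satisfy $l-1<(n-1)/\kappa$, that is, $l\le\lceil(n-1)/\kappa\rceil$.

Otherwise, let $k=\lceil\kappa\rceil$. Divide $V$ into $\lceil n/k\rceil$ cliques, all of size $k$ except possibly a smaller last one. A last group of size one is made idle. In a clique with $l\ge2$, we have $\alpha\ge1/(k-1)>1/\kappa$, so the clique is strictly blocking. At most one individual in each group can therefore be uncontrolled, and Remark 1 completes the proof. ∎

### F. Proof of Theorem 4

The choice of $k$ gives

$$
k/2-1\ge(k-1)\sigma. \tag{17}
$$

Run Algorithm 1 with $k$ classes and $N=\emptyset$, and consider $U_1,\dots,U_k,L$ at termination. If $L=\emptyset$, the upper bound follows from Lemma 2. Assume therefore that $L\ne\emptyset$.

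*Step 1: $L\ne V$.* If no insertion were possible at the start, Eq. (9) and $a_{ii}<1/2$ would give $J_{ii}\ge1/2$ for all $i$. Then $M_{ji}=q_jJ_{ji}\le q_j/2$ for $j\ne i$. Choose $i$ with the smallest $\lambda_i$. We obtain

$$
J_{ii}\le w_{ii}(\lambda_i+q_iJ_{ii})+(1-w_{ii})\,q_i/2.
$$

This rearranges to $(1-w_{ii}q_i)(J_{ii}-\tfrac12)\le\lambda_i(w_{ii}-\tfrac12)<0$, a contradiction.

*Step 2: separating the influence of the classes.* Let $g=p(L,V\setminus L)$ be the vector of probabilities that the walk never leaves $L$. It vanishes outside $L$, and $0<g_j<1$ on $L$ by Step 1. Let $h_j^c$ be the probability that the walk from $j$ visits $V\setminus L$ and first does so in $U_c$. Then $g+\sum_ch^c=\mathbf 1$.

Put $\eta=1-\min_{i,j}M_{ij}<1$, so that $p(S,P)\le\eta\mathbf 1$ whenever $S\ne V$. For $i,j\in L$, define

$$
\begin{aligned}
t_i^c&=\tfrac12-\eta\,\theta_i(Wh^c)_i-(1-\theta_i)A_i(U_c),\\
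B_{ij}&=\theta_iw_{ij}g_j+(1-\theta_i)a_{ij}.
\end{aligned}
$$

Let $T\subseteq L$ satisfy $U_c\cup T\ne V$, let $P\supseteq U_{-c}$, and set $v=p(T,P\cup(V\setminus L))$. Note that $v\le g$. A walk avoiding $P$ either stays in $L$ or first leaves it through $U_c$. By the Markov property, $p(U_c\cup T,P)\le v+\eta h^c$. Hence, for $i\in L$,

$$
r_i(U_c\cup T,P)\ge\tfrac12\quad\Longrightarrow\quad t_i^c\le\theta_i(Wv)_i+(1-\theta_i)A_i(T). \tag{18}
$$

For $i\in L$, we have $U_c+i\ne V$. Otherwise $i$ could be inserted into an empty class, since $r_i(\{i\},V-i)\le\sigma$. We can therefore apply Eq. (18) with $T=\{i\}$ and $P=U_{-c}$. As all tests fail at termination, this gives

$$
t_i^c\le\theta_i(Wg)_i+(1-\theta_i)a_{ii}\qquad\text{for all }i\in L\text{ and all }c. \tag{19}
$$

*Step 3: distributing $L$.* We have $\eta<1$, $(Wg)_i<1$, and $B_{ii}\le\sigma$. Together with Eq. (17), these give

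$$
\begin{aligned}
\sum_ct_i^c&=\tfrac k2-\eta\,\theta_i\big(1-(Wg)_i\big)-(1-\theta_i)\big(1-A_i(L)\big)\\
&>\tfrac k2-1+B_i(L)\ \ge\ kB_{ii}+\sum_{j\in L-i}B_{ij}.
\end{aligned}
$$

Lemma 3 thus yields a partition $L_1,\dots,L_k$ of $L$.

Fix $c$, let $P=V\setminus(U_c\cup L_c)$, and suppose that $S\subseteq U_c\cup L_c$ is blocking for $P$. The set $T=S\cap L$ is nonempty, because otherwise the most recently inserted member of $S$ would have resistance below $1/2$. We claim that $U_c\cup T=V$.

Suppose not. By monotonicity, Eq. (18) applies to every $i\in T$, with $v=p(T,V\setminus L_c)$. Define

$$
z_j=\begin{cases}1&j\in T,\\ v_j/g_j&j\in L_c\setminus T,\\ 0&j\in L\setminus L_c.\end{cases}
$$

Then $g_jz_j\ge v_j$ for all $j\in L$. For $i\in T$, Eq. (18) gives

$$
(Bz)_i\ge\theta_i(Wv)_i+(1-\theta_i)A_i(T)\ge t_i^cz_i.
$$

For $i\in L_c\setminus T$, Eq. (3) gives $v_i=q_i(Wv)_i$ and $g_i\ge q_i(Wg)_i$. Hence $(Wv)_i\ge z_i(Wg)_i$, and Eq. (19) gives

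$$
(Bz)_i\ge\big(\theta_i(Wg)_i+(1-\theta_i)a_{ii}\big)z_i\ge t_i^cz_i.
$$

This contradicts Lemma 3 and proves the claim.

If none of the sets $U_c\cup L_c$ equals $V$, the claim and Lemma 1 show that all their complements are control sets. These $k$ sets partition $V$, so $c^*\le n-\lceil n/k\rceil$.

If $U_c\cup L_c=V$ for some $c$, the claim shows that every set blocking for $\emptyset$ contains $L$. Any single member of $L$ is then a control set, and the bound holds again.

*Sharpness.* Divide $V$ into $\lceil n/k\rceil$ groups of size at most $k$, as in Appendix E. In a group of size $s\ge2$, use self-loops $\sigma$ and other weights $(1-\sigma)/(s-1)$ in both layers. Each member $i$ of a two-element subset $S$ of the group has

$$
A_i(S)\ge\sigma+\frac{1-\sigma}{k-1}>\frac12,
$$

because $k-1<1+1/(1-2\sigma)$. If all $\beta_i$ are sufficiently small, then $(1-\theta_i)A_i(S)>1/2$, so $S$ is strictly blocking. At most one individual in each group can be uncontrolled, and Remark 1 applies. ∎
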